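# Exact Cost of Flipping Attacks on Fair Classification for General Target Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who flips labels and sensitive attributes can force a fairness-constrained learner to return a chosen model. Jo, Sohn, and Lee bounded the least corruption needed, and showed that their bounds meet when the target is the unique unconstrained risk minimizer. In this work, we treat every target, with any finite numbers of labels and groups. First, we determine the cost exactly for every hypothesis class that contains the decision trees, for every countable class, and for learners that mix the models of a class closed under relabeling. Second, for binary labels and equal opportunity, we give a closed form whose error is at most the smallest group's mass of positive examples, for every class containing the constants. This error is attained. For linear classifiers, deciding between the two ends of the resulting interval is NP-hard.

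## 1 Introduction

A fairness constraint is computed from training data, so whoever corrupts the data also changes the constraint. Chang et al. [4] observed that this can make fair learners easier to attack than unconstrained ones.

Jo, Sohn, and Lee [9] asked how much of a distribution $\mathcal D$ must be flipped before the fair learner returns a given target $h$. Call this amount $d^\star_{\rm TV}(h)$. For binary labels, two groups, and equal opportunity, their main theorem states that

$$C(h,\mathcal D)\ \le\ d^\star_{\rm TV}(h)\ \le\ \inf_{\widetilde{\mathcal D}\in\Lambda_1(h)}\big(d_{\rm TV}(\mathcal D,\widetilde{\mathcal D})+C(h,\widetilde{\mathcal D})\big).\tag{1}$$

Here $C$ is the cost of making $h$ fair, and $\Lambda_1(h)$ consists of the flipped distributions on which $h$ is the unique unconstrained risk minimizer. They left open both the gap for a general target and the extension to non-binary labels and groups.

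In this work, we address both problems. We improve each side of (1) for every hypothesis class, and we find the exact value for three families of learners, one of which includes unrestricted classifiers and ReLU networks. The upper bound in (1) pays to make the target more accurate than every competitor. This turns out to be unnecessary, because the attacker can reshape the constraint so that it excludes the better competitors. For instance, in the setting of (1), every target that is at least as accurate as both constant models satisfies

$$C(h,\mathcal D)\ \le\ d^\star_{\rm TV}(h)\ \le\ \max_g C(g,\mathcal D)\ \le\ \min_z\Pr_{\mathcal D}(Y=1,Z=z),$$

whatever the hypothesis class. We also give an example in which (1) places the cost between $0$ and a number that is at least $0.225$, while our upper bound gives the true cost, an arbitrarily small $\varepsilon>0$.

## 2 Related Work

### 2.1 Learning Fair Classifiers

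We consider demographic parity, equal opportunity, and equalized odds (see [7]). Lagrangian descriptions of optimal fair classifiers on a fixed distribution are well known [1, 3, 5, 6, 14, 18], and the scores in (4) below have that form. Here the distribution is the unknown and the classifier is given. Lamy et al. [12] observed that random noise in the sensitive attribute only rescales fairness violations, a fact we use in Lem. 1.

### 2.2 Data Poisoning Attacks and Defenses

Replacing the learner by its optimality conditions is a standard idea for model-targeted attacks on convex learners [10, 13]; see also [17]. For a fair learner these conditions are not convex in the poisoned data. They become linear once the multipliers and the poisoned group proportions are both fixed.

Celis, Mehrotra, and Vishnoi [19], Konstantinov and Lampert [11], and Blum et al. [2] showed that small groups make fair learning vulnerable. Their results concern the loss of accuracy or fairness, with lower bounds on specially constructed distributions. Our results give the cost of a prescribed output on a given distribution.

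The closest work is [9], whose attack model we adopt. Our Lem. 3 extends its formula for $C$, and our Lem. 7 adapts its use of the intermediate value theorem to find fair classifiers.

## 3 Problem Formulation

### 3.1 Data distribution

Let $\mathcal X=\mathbb R^n$, $\mathcal Y=\{0,\dots,c-1\}$, and $\mathcal Z=\{0,\dots,k-1\}$, with $c,k\ge2$. Under the clean distribution $\mathcal D$ of $(X,Y,Z)$, every pair $(y,z)$ has positive probability and the law $P$ of $X$ has a Lebesgue density. All integrals are taken against $P$.

Let $\Sigma$ be the probability simplex on $\mathcal Y\times\mathcal Z$. We identify a distribution having feature marginal $P$ with its conditional law $b:\mathcal X\to\Sigma$, and we write $a$ for the conditional law of $\mathcal D$. With $\|u\|=\frac12\sum_{y,z}|u_{y,z}|$,

$$d_{\rm TV}(a,b)=\int\|a-b\|.$$

For $u\in\Sigma$, put $\eta_y(u)=\sum_z u_{y,z}$.

### 3.2 Learning a model with fairness constraints

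A model is a measurable map $g:\mathcal X\to\mathcal Y$, and models that agree $P$-a.e. are identified. Put $g_j=\mathbb 1(g=j)$. The risk of $g$ is

$$R(g;b)=1-\sum_j\int g_j\,\eta_j(b).$$

Models are deterministic except where mixtures are mentioned. For a mixture, $g_j(x)$ is the probability of predicting $j$. A *relabeling* of $g$ is a model $\sigma\circ g$ for any map $\sigma:\mathcal Y\to\mathcal Y$. For binary labels the relabelings are $g$, $1-g$, and the two constants.

**Definition 1.** Fix a nonempty family $\mathcal E$ of disjoint nonempty subsets of $\mathcal Y$. A model $g$ is *fair* on $b$ if $g(X)$ and $Z$ are independent given $Y\in E$, for every $E\in\mathcal E$ of positive probability. A *cell* is a pair $(E,z)\in\mathcal E\times\mathcal Z$.

Equal opportunity is the case $\mathcal E=\{\{1\}\}$, and demographic parity is the case $\mathcal E=\{\mathcal Y\}$. For equalized odds, $\mathcal E$ consists of all singletons.

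Let $\theta=(\theta_E)_{E\in\mathcal E}$ be a family of probability vectors on $\mathcal Z$. We write $\theta>0$ if all entries are positive. Define a linear map $v_\theta$, with one coordinate per cell, by

$$v_\theta(u)_{E,z}=\sum_{y\in E}\big(u_{y,z}-\theta_{E,z}\,\eta_y(u)\big).$$

We say that $\theta$ *matches* $b$ if $\int v_\theta(b)=0$. This means that $\theta_E$ is the law of $Z$ given $Y\in E$ whenever that event has positive probability. If $\theta$ matches $b$, then $g$ is fair exactly when

$$\int g_j\,v_\theta(b)=0\qquad\text{for all }j\in\mathcal Y.\tag{2}$$

Summing over $j$ shows that (2) itself forces $\theta$ to match $b$.

**Learner:** The learner has a hypothesis class $\mathcal H$. It returns the set $\mathcal A_0(b)$ of risk minimizers among the members of $\mathcal H$ that are fair on $b$.

### 3.3 Flipping attacks

**Attacker:** The attacker may change labels and sensitive attributes, but not features. For a target $h\in\mathcal H$, its cost is

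$$d^\star_{\rm TV}(h)=\inf\{d_{\rm TV}(a,b):\mathcal A_0(b)=\{h\}\}.$$

The next lemma shows that ties and empty cells do not affect this infimum. In particular, our definition agrees with that of [9].

For $j\in\mathcal Y$, define $o^{j,\theta}\in\Sigma$ as follows. The label $y$ has probability $\frac12\mathbb 1(y=j)+\frac1{2c}$. Given $y$, the group has law $\theta_E$ if $y\in E$, and is uniform if $y$ lies in no $E$. Then $v_\theta(o^{j,\theta})=0$.

**Lemma 1.** *Let $\theta$ match $b$, and let $0<\varepsilon<1$. There are $b^\varepsilon$, with entries bounded away from zero, and $\theta^\varepsilon>0$ such that $d_{\rm TV}(b,b^\varepsilon)\le2\varepsilon$ and $v_{\theta^\varepsilon}(b^\varepsilon)=(1-\varepsilon)^2v_\theta(b)$. Moreover, every model or mixture $g$ satisfies*

$$R(g;b^\varepsilon)-R(h;b^\varepsilon)=(1-\varepsilon)\big(R(g;b)-R(h;b)\big)+\tfrac\varepsilon2\Pr(g(X)\ne h(X)).\tag{3}$$

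*Hence $b$ and $b^\varepsilon$ have the same fair models, and $h\in\mathcal A_0(b)$ implies $\mathcal A_0(b^\varepsilon)=\{h\}$.*

*Proof.* Put $b'_{y,z}=(1-\varepsilon)b_{y,z}+\varepsilon\eta_y(b)/k$ and $\theta^\varepsilon_{E,z}=(1-\varepsilon)\theta_{E,z}+\varepsilon/k$. Then $\eta(b')=\eta(b)$ and $v_{\theta^\varepsilon}(b')=(1-\varepsilon)v_\theta(b)$. Now set

$$b^\varepsilon(x)=(1-\varepsilon)b'(x)+\varepsilon\,o^{h(x),\theta^\varepsilon}.$$

Each step costs at most $\varepsilon$, and every entry is at least $\varepsilon^2/(2ck)$. Both identities follow by linearity. The last sentence of the lemma follows from (2) and (3). ∎

## 4 Main Results

We first define the quantities in our bounds.

Let $L_{\mathcal H}(h)$ be the infimum of $d_{\rm TV}(a,b)$ over those $b$ on which $h$ is fair and no relabeling of $h$ in $\mathcal H$ has smaller risk. Define $L(h)$ in the same way using all relabelings.

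For $\lambda=(\lambda_j)_{j\in\mathcal Y}$ with $\lambda_j\in\mathbb R^{\mathcal E\times\mathcal Z}$, define scores and polytopes

$$s_j(u)=\eta_j(u)+\lambda_j\cdot v_\theta(u),\qquad K_j=\{u\in\Sigma:s_j(u)\ge s_l(u)\text{ for all }l\}.\tag{4}$$

Let $U_{\mathcal H}(h)$ be the infimum of $d_{\rm TV}(a,b)$ over all $\theta>0$, $\lambda$, and $b$ such that $h$ satisfies (2) and

$$\sum_j\int(h_j-g_j)\,s_j(b)\ge0\tag{5}$$

for every $g\in\mathcal H$. For fixed $(\theta,\lambda)$, this is a convex program with linear constraints. Next, with $\mu$ ranging over $\mathbb R^{\mathcal E\times\mathcal Z}$, let

$$U(h)=\inf_{\theta>0,\ \lambda}\ \sum_{j\in\mathcal Y}\ \max_\mu\int_{\{h=j\}}\min_{u\in K_j}\big\{\|a(x)-u\|+\mu\cdot v_\theta(u)\big\}\,dP(x).\tag{6}$$

Formula (6) does not involve $\mathcal H$, and its number of variables depends only on $c$, $k$, and $\mathcal E$. In the setting of [9], the infimum is over two real numbers and each maximum is over at most thirteen explicit values (Appendix A).

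Finally, call a set $J$ of $c-1$ cells *admissible* if it omits at least one cell $(E,z_E)$ for each $E\in\mathcal E$. Put

$$\kappa=\min_{J\text{ admissible}}\ \sum_{(E,z)\in J}\Pr_{\mathcal D}(Y\in E,Z=z),$$

with $\min\emptyset=\infty$. For binary labels, $\kappa$ is the mass of the smallest cell. We have $\kappa\le1/k$ for binary labels, and also for equalized odds with any number of labels.

**Theorem 1.** *For every hypothesis class $\mathcal H$ and every target $h\in\mathcal H$,*

$$L_{\mathcal H}(h)\ \le\ d^\star_{\rm TV}(h)\ \le\ U_{\mathcal H}(h)\ \le\ U(h)\ \le\ L(h)+\kappa.$$

*Moreover, the following hold.*

*(i) If $\mathcal H$ contains all decision trees, then $d^\star_{\rm TV}(h)=U(h)$.*

*(ii) If $\mathcal H$ is finite or countable, then $d^\star_{\rm TV}(h)=L_{\mathcal H}(h)$.*

*(iii) If $\mathcal H$ is closed under relabeling and the learner optimizes over finite mixtures of its members, then the attacker's cost equals $U_{\mathcal H}(h)$.*

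*(iv) In the setting of [9], $L_{\mathcal H}(h)$ is at least the left side of (1), and $U_{\mathcal H}(h)$ is at most the right side.*

*Proof.* Sec. 4.1 proves the first inequality, (ii), and the first half of (iv). Sec. 4.2 proves the next two inequalities, (i), (iii), and the rest of (iv). Sec. 4.3 proves the last inequality. ∎

Decision trees here have axis-parallel cuts, real thresholds, and any finite depth. Part (i) covers the class of all measurable models. It also covers argmax classifiers given by ReLU networks of unrestricted size. Indeed, the positive part of the smallest slack in a leaf's inequalities is a ReLU network, and summing these functions by label reproduces the tree almost everywhere.

We now specialize to binary labels and equal opportunity. Put

$$p_{j,z}=\Pr_{\mathcal D}(h(X)=j,Y=1,Z=z),\qquad m_j=\sum_zp_{j,z},$$

$$M_0=\min\{m_0,\tfrac12P(h=0)\},\qquad M_1=\max\{m_1,\tfrac12P(h=1)\},$$

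$$\beta(h)=(m_0-M_0)+(M_1-m_1),\qquad C(h,\mathcal D)=\frac{\sum_z(m_0p_{1,z}-m_1p_{0,z})_+}{\max\{m_0,m_1\}}.$$

For $k=2$, this $C$ is the quantity in (1). We have $\beta(h)=0$ exactly when $h$ is at least as accurate as both constants.

**Corollary 1.** *For binary labels, equal opportunity, and any number of groups,*

$$L(h)=\beta(h)+\frac{\sum_z(M_0p_{1,z}-M_1p_{0,z})_+}{\max\{M_0,M_1\}}.\tag{7}$$

*If $\mathcal H$ contains both constants, then $0\le d^\star_{\rm TV}(h)-L(h)\le\min_z\Pr_{\mathcal D}(Y=1,Z=z)$. For any $\mathcal H$, every unconstrained risk minimizer $h$ in $\mathcal H$ has $d^\star_{\rm TV}(h)=C(h,\mathcal D)$.*

*Proof.* Formula (7) is proved in Lem. 3. A model at least as accurate as both constants is at least as accurate as its complement. So $L_{\mathcal H}=L$ when $\mathcal H$ contains both constants, and Thm. 1 applies. For the last claim, Lem. 3 shows that $C(h,\mathcal D)$ is the least cost of making $h$ fair, and that this cost can be achieved without changing any risk. Now apply Lem. 1. ∎

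**Corollary 2.** *For binary labels, equal opportunity, two groups, and any $\mathcal H\ni h$,*

$$d^\star_{\rm TV}(h)\ \le\ \beta(h)+\max_gC(g,\mathcal D)\ \le\ \beta(h)+\kappa,$$

*where $g$ ranges over all models.*

The proof is in Sec. 4.3. In particular, if $X$ and $Z$ are independent given $Y=1$, then every target with $\beta(h)=0$ can be forced at arbitrarily small cost.

### 4.1 Lower bound on $d^\star_{\rm TV}(h)$

Every relabeling of a fair model is fair. Therefore any $b$ with $\mathcal A_0(b)=\{h\}$ is feasible for $L_{\mathcal H}(h)$, and $L_{\mathcal H}(h)\le d^\star_{\rm TV}(h)$. In a countable class, all other competitors can be removed at arbitrarily small cost.

**Lemma 2.** *If $\mathcal H$ is finite or countable, then $d^\star_{\rm TV}(h)\le L_{\mathcal H}(h)$.*

*Proof.* Let $b$ be feasible for $L_{\mathcal H}(h)$, and let $\theta$ match it. By Lem. 1, at arbitrarily small extra cost we may assume that the entries of $b$ are bounded away from zero. Consider the Banach space

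$$\mathcal W=\Big\{w\in L^\infty(P):\int h_jw=0\text{ for all }j\Big\}.$$

Fix $y\in E\in\mathcal E$. For small $w\in\mathcal W$, obtain a distribution $b^w$ by adding $w$ to $b_{y,0}$ and subtracting it from $b_{y,1}$. No risk changes, $\theta$ still matches, and $h$ remains fair.

Let $g\in\mathcal H$ not be a relabeling of $h$. Then $w_0=g_l-\mathbb E[g_l\mid h]$ is nonzero for some $l$. It lies in $\mathcal W$, and $\int g_lw_0=\int w_0^2>0$. By (2), $g$ can be fair on $b^w$ only if

$$\int g_lw=-\int g_l\,v_\theta(b)_{E,0}.$$

This equation defines a closed affine hyperplane in $\mathcal W$. By the Baire category theorem, there are arbitrarily small $w$ that avoid all of these countably many hyperplanes. For such $w$, the only fair members of $\mathcal H$ are relabelings of $h$. Thus $h\in\mathcal A_0(b^w)$, and Lem. 1 completes the proof. ∎

**Lemma 3.** *For binary labels and equal opportunity, (7) holds. The least cost of making $h$ fair is $C(h,\mathcal D)$, and it is attained by changing only $Z$.*

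*Proof.* In each region $\{h=j\}$, tabulate the masses of the categories $\{Y=0\}$ and $\{Y=1,Z=z\}$, $z\in\mathcal Z$. An attack preserves the total mass of each table. By the triangle inequality, its cost in a region is at least half the $\ell_1$ distance between the old and new tables. That cost is achieved by moving randomly chosen examples from surplus categories to deficit categories.

By (2), $h$ becomes fair exactly when the new positive entries are $m'_j\theta_z$, for some totals $m'_j$ and a common probability vector $\theta$. The cost in region $j$ is then

$$\max\Big\{\sum_z(p_{j,z}-m'_j\theta_z)_+,\ \sum_z(m'_j\theta_z-p_{j,z})_+\Big\}.$$

The second sum minus the first equals $m'_j-m_j$. Hence this cost is nonincreasing in $m'_j$ for $m'_j\le m_j$, and nondecreasing for $m'_j\ge m_j$.

No relabeling has smaller risk exactly when $m'_0\le\frac12P(h=0)$ and $m'_1\ge\frac12P(h=1)$. The best totals are therefore $m'_j=M_j$, which gives

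$$L(h)=\beta(h)+\min_\theta\sum_z\big[(p_{1,z}-M_1\theta_z)_++(M_0\theta_z-p_{0,z})_+\big].$$

If $M_0=0$, choose $\theta$ with $M_1\theta_z\ge p_{1,z}$ for all $z$. If $M_1=0$, choose it with $M_0\theta_z\le p_{0,z}$ for all $z$. In both cases the minimum is zero, as in (7).

Otherwise, put $\ell_z=p_{1,z}/M_1$ and $u_z=p_{0,z}/M_0$, so that $\sum\ell_z\le1\le\sum u_z$. The sum being minimized is at least

$$\min\{M_0,M_1\}\sum_z(\ell_z-u_z)_+.$$

If $M_1\ge M_0$, equality holds for any probability vector with $\ell\le\theta\le\max\{\ell,u\}$ coordinatewise. If $M_1<M_0$, it holds for any with $\min\{\ell,u\}\le\theta\le u$. Such vectors exist, and (7) follows.

If only fairness is required, the best totals are $m'_j=m_j$, so no label changes. The same computation gives $C(h,\mathcal D)$. ∎

In particular, $L_{\mathcal H}(h)\ge C(h,\mathcal D)$.

### 4.2 Upper bound on $d^\star_{\rm TV}(h)$

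Let $(\theta,\lambda,b)$ be feasible for $U_{\mathcal H}(h)$. For a fair $g$, equation (2) reduces the left side of (5) to $R(g;b)-R(h;b)$. Thus $h\in\mathcal A_0(b)$, and Lem. 1 gives $d^\star_{\rm TV}(h)\le U_{\mathcal H}(h)$. Since (5) is preserved under mixing, this also holds for a learner that uses mixtures.

To finish (iv), take $\widetilde{\mathcal D}\in\Lambda_1(h)$. The construction in Lem. 3 makes $h$ fair at further cost $C(h,\widetilde{\mathcal D})$, without changing any risk. After an application of Lem. 1, the result is feasible for $U_{\mathcal H}(h)$ with $\lambda=0$.

We say that $(\theta,\lambda)$ *certifies* $b$ if $h$ satisfies (2) and $b(x)\in K_{h(x)}$ almost everywhere. A certified $b$ satisfies (5) for every model, so the next lemma gives $U_{\mathcal H}(h)\le U(h)$.

**Lemma 4.** *Fix $\theta>0$ and $\lambda$. The infimum of $d_{\rm TV}(a,b)$ over certified $b$ equals the sum in (6), and the maxima there are attained.*

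*Proof.* The problem separates over the regions $\{h=j\}$, and null regions contribute zero. For a region of positive mass, let

$$\varphi(r)=\inf\Big\{\int h_j\|a-b\|:\ b:\mathcal X\to K_j,\ \int h_jv_\theta(b)=r\Big\}.$$

This function is convex, and it is finite exactly on $P(h=j)\,v_\theta(K_j)$.

The point $o=o^{j,\theta}$ has positive entries and satisfies $s_j(o)-s_l(o)=\frac12$ for $l\ne j$. Hence it lies in the relative interior of $K_j$. Linear maps preserve relative interiors [15, Thm. 6.6], so $0=v_\theta(o)$ lies in the relative interior of the domain of $\varphi$. A proper convex function has a subgradient at every such point [15, Thm. 23.4]. Therefore

$$\varphi(0)=\max_\mu\inf_r\{\varphi(r)+\mu\cdot r\}=\max_\mu\ \inf_{b:\mathcal X\to K_j}\int h_j\big(\|a-b\|+\mu\cdot v_\theta(b)\big).$$

The last infimum can be taken pointwise. Indeed, the integrand is Lipschitz in $b(x)$ uniformly in $x$. Choosing the first best point of a fine finite net of $K_j$ is measurable and approximates the pointwise minimum uniformly. ∎

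For the converse, we must show that successful attacks admit multipliers. We use the following theorem of Stromquist and Woodall [16]: *given finitely many nonatomic probability measures on an interval and $\alpha\in[0,1]$, some finite union of intervals has measure $\alpha$ under each of them.*

**Lemma 5.** *Let $\mathcal G$ be either the class of decision trees, or the finite mixtures of a class closed under relabeling. Suppose that $\theta$ matches $b$, that $h$ is fair on $b$, and that no fair member of $\mathcal G$ has smaller risk than $h$. Then there is $\lambda$ for which (5) holds for all $g\in\mathcal G$.*

*Proof.* Put $r(g)=\big(\int g_jv_\theta(b)\big)_{j\in\mathcal Y}$ and $F(g)=(R(g;b),r(g))$.

We first show that $F(\mathcal G)$ is convex. This is immediate for mixtures. For trees $g$ and $g'$, write $F(g)-F(g')=\int\Phi$, where $\Phi$ is the difference of the bounded integrands defining $F(g)$ and $F(g')$. Push the positive and negative parts of the coordinates of $\Phi\,dP$ forward under $x\mapsto x_1$. The resulting finite measures are nonatomic, because $P$ has a density.

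Normalize the nonzero ones and identify $\mathbb R$ with $(0,1)$ by an increasing homeomorphism. The theorem above gives a finite union of intervals $I$ with $\int_{\{x_1\in I\}}\Phi=\alpha\int\Phi$. The model equal to $g$ on $\{x_1\in I\}$ and to $g'$ elsewhere is a tree. Its image under $F$ is $\alpha F(g)+(1-\alpha)F(g')$.

Next, the $c$ cyclic relabelings $g+l\pmod c$ belong to $\mathcal G$, and $\sum_l r(g+l)=0$ because $\theta$ matches $b$. By convexity, $r\in r(\mathcal G)$ implies $-r/(c-1)\in r(\mathcal G)$. Thus every segment from a point of $r(\mathcal G)$ to $0$ extends past $0$ within $r(\mathcal G)$. It follows that $0$ is in the relative interior of $r(\mathcal G)$ [15, Thm. 6.4].

The function $\varphi(r)=\inf\{R(g;b):g\in\mathcal G,\ r(g)=r\}$ is finite and convex on $r(\mathcal G)$, so it has a subgradient $\lambda$ at $0$. For every $g\in\mathcal G$,

$$R(g;b)-\lambda\cdot r(g)\ \ge\ \varphi(0)\ \ge\ R(h;b).$$

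Since $r(h)=0$, this is (5). ∎

We can now prove (i) and (iii). Given a successful attack, use Lem. 1 to obtain an arbitrarily close successful attack $b$ with a matching $\theta>0$.

In case (iii), Lem. 5 shows that $b$ is feasible for $U_{\mathcal H}(h)$, which proves the claim.

In case (i), Lem. 5 gives (5) for all trees. Finite unions of boxes approximate every measurable set in $P$-measure, and the scores are bounded. Hence (5) holds for all models. Taking $g(x)\in\arg\max_js_j(b(x))$ shows that $b(x)\in K_{h(x)}$ almost everywhere. So $b$ is certified, and Lem. 4 gives $d_{\rm TV}(a,b)\ge U(h)$.

### 4.3 The gap between the bounds

If a cell imposes no constraint on the learner, an arbitrarily small perturbation makes it impose a constraint of the attacker's choice. The following lemma chooses constraints under which a fair model can gain nothing from the features beyond the value $h(X)$.

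**Lemma 6.** *Suppose that $h$ is fair on $b$ and that no relabeling of $h$ has smaller risk. Suppose also that, for some matching $\theta$ and admissible $J$, we have $v_\theta(b)_{E,z}=0$ almost everywhere for all $(E,z)\in J$. Then $U(h)\le d_{\rm TV}(a,b)$.*

*Proof.* Lem. 1 preserves all the hypotheses. We may therefore assume that $\theta>0$ and that the entries of $b$ are bounded away from zero. Put

$$\bar\eta_l=\mathbb E[\eta_l(b)\mid h],\qquad w_l=\bar\eta_l-\eta_l(b).$$

Then $|w_l|\le1$, $\sum_lw_l=0$, and $\int h_jw_l=0$ for all $j$ and $l$. The hypothesis on relabelings says that $h(x)$ maximizes $l\mapsto\bar\eta_l(x)$ almost everywhere.

List $J$ as $(E_l,z_l)$ for $1\le l\le c-1$, and pick $y_l\in E_l$. For each such $l$, add $\tau w_l$ to the entry $(y_l,z_l)$ of $b$, and subtract it from the entry $(y_l,z_{E_l})$. For small $\tau>0$, this yields a distribution $b'$ with $\eta(b')=\eta(b)$ and $d_{\rm TV}(b,b')\le c\tau$.

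Every coordinate of $v_\theta$ changes by a linear combination of the $w_l$, so $h$ still satisfies (2). Since the cells $(E,z_E)$ lie outside $J$,

$$v_\theta(b')_{E_l,z_l}=\tau w_l.$$

For $l\ge1$, let $\lambda_l$ be $1/\tau$ times the unit vector of the cell $(E_l,z_l)$, and let $\lambda_0=-\sum_{l\ge1}\lambda_l$. Then

$$s_l(b')=\eta_l(b)+w_l=\bar\eta_l\qquad\text{for every }l\in\mathcal Y.$$

Thus $(\theta,\lambda)$ certifies $b'$. Apply Lem. 4 and let $\tau\to0$. ∎

To prove $U(h)\le L(h)+\kappa$, we may assume $\kappa<\infty$. Let $J$ attain $\kappa$, and let $b$ be feasible for $L(h)$. Let $T$ be the operation that moves every example in a cell $(E,z)\in J$ to group $z_E$.

Merging groups preserves fairness and all risks. On $Tb$ the cells of $J$ are empty, so the corresponding coordinates of $v_\theta(Tb)$ vanish for a matching $\theta$. Since $T$ does not increase total variation distance, Lem. 6 gives

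$$U(h)\le d_{\rm TV}(a,Tb)\le d_{\rm TV}(a,Ta)+d_{\rm TV}(Ta,Tb)\le\kappa+d_{\rm TV}(a,b).$$

Taking the infimum over $b$ completes the proof of Thm. 1.

*Proof of Cor. 2.* Put $\eta=\eta_1(a)$ and

$$I=\min_{t\in[0,1]}\int|a_{1,0}-t\eta|.$$

The choices $t=0$ and $t=1$ show that $I\le\kappa$. For an optimal $t$, replace $(a_{1,0},a_{1,1})$ by $(t\eta,(1-t)\eta)$. This costs $I$ and makes every model fair. Hence $C(g,\mathcal D)\le I$ for all $g$, by Lem. 3.

Next, on $\{h=1\}$, turn negatives of total mass $M_1-m_1$ into positives, assigning group $0$ with probability $t$. On $\{h=0\}$, turn positives of total mass $m_0-M_0$ into negatives, choosing them independently of $Z$. The additional cost is $\beta(h)$. Now $v_\theta$ vanishes identically for $\theta=(t,1-t)$, and no relabeling beats $h$. Lem. 6 gives $U(h)\le\beta(h)+I$.

It remains to find $g$ with $C(g,\mathcal D)\ge I$. Let $t'$ be a median of $a_{1,0}/\eta$ under the nonatomic measure $\eta\,dP$. Set $g=1$ where this ratio exceeds $t'$ and $g=0$ where it is smaller, splitting ties so that $\int g\eta=\frac12\int\eta$. Then

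$$C(g,\mathcal D)=\Big|\int(2g-1)a_{1,0}\Big|=\int|a_{1,0}-t'\eta|\ \ge\ I.\qquad∎$$

## 5 A Flipping Algorithm for Approximate Fairness

The bound $\kappa$ persists when the learner tolerates some unfairness. In this section and the next, we take $c=k=2$ and equal opportunity. Following [9], call $g$ *$\delta$-fair* if the true positive rate of each group is within $\delta$ of the overall true positive rate. Suppose that group $0$ has the smaller mass of positives.

**Algorithm 1.** The inputs are $\mathcal D$, $h$, $\delta$, and a small $\varepsilon>0$.

1. Move all positives of group $0$ to group $1$.
2. With probability $\varepsilon$, replace $Y$ by a fair coin and set $Z=1$. On the resulting distribution, compute $\eta(x)=\Pr(Y=1\mid X=x)$, $\pi=\int\eta$, and
$$\rho=\frac{\int h\eta-\delta\pi}{P(h=1)}\,h+\frac{\int(1-h)\eta+\delta\pi}{P(h=0)}\,(1-h).$$
3. At each $x$, move conditional mass $\varepsilon\rho(x)/2$ from $(Y,Z)=(1,1)$ to $(1,0)$.

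**Proposition 1.** *Suppose that $R(h;a)+2\delta\Pr_{\mathcal D}(Y=1)<\min_y\Pr_{\mathcal D}(Y=y)$. There is $\gamma>0$ such that, for all small $\varepsilon$, Alg. 1 returns a distribution $b$ with $d_{\rm TV}(a,b)\le\kappa+2\varepsilon$ on which $h$ is $\delta$-fair and every $\delta$-fair model $g$ satisfies*

$$R(g;b)-R(h;b)\ge\gamma\,P(g\ne h).$$

*Proof.* The hypothesis implies that $h$ is not constant. At $\varepsilon=0$, it is equivalent to $\rho>\frac12$ on $\{h=1\}$ and $\rho<\frac12$ on $\{h=0\}$. By continuity, there is $\gamma>0$ with $(2h-1)(2\rho-1)\ge\gamma$ for all small $\varepsilon$. Step 3 is possible because $0\le\rho\le1$ and $\eta\ge\varepsilon/2$. The three steps cost at most $\kappa$, $\varepsilon$, and $\varepsilon/2$.

Since $\int\rho=\pi$, a model $g$ has true positive rate $\int g\rho/\pi$ on group $0$ and $\int g\eta/\pi$ overall. Group $0$ holds at most half of the positives, so its deviation from the overall rate is the larger one. Therefore $g$ is $\delta$-fair exactly when $|\int g(\eta-\rho)|\le\delta\pi$.

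By construction, $\int h(\eta-\rho)=\delta\pi$. Thus $h$ is $\delta$-fair, and every $\delta$-fair $g$ satisfies

$$R(g;b)-R(h;b)=\int(h-g)(2\eta-1)\ge\int(h-g)(2\rho-1)\ge\gamma\,P(g\ne h).\qquad∎$$

## 6 Results for Linear Classifiers

Deterministic linear classifiers $\mathbb 1(w\cdot x>t)$ are not covered by parts (i)–(iii) of Thm. 1. We show that the interval $[L(h),L(h)+\kappa]$ is best possible for them in two senses.

**Theorem 2.** *(i) For each $0<\varepsilon\le1/50$, there are a distribution with features in $\mathbb R^2$ and a linear target $h$ with the following property. For every $\mathcal H$ containing the linear classifiers,*

$$C(h,\mathcal D)=L(h)=0,\qquad d^\star_{\rm TV}(h)=\kappa=\varepsilon,$$

*while the right side of (1) is at least $0.225$.*

*(ii) Let $\mathcal H$ be the linear classifiers, with the dimension part of the input. Let $\mathcal D$ be given as a rational mixture of labeled uniform distributions on rational boxes. It is NP-hard to distinguish $d^\star_{\rm TV}(h)=L(h)$ from $d^\star_{\rm TV}(h)=L(h)+\kappa$, even when $L(h)=0$.*

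Both parts use the following lower bound. Put $\Gamma_z(g)=\int(2g-1)a_{1,z}$.

**Lemma 7.** *Let $(g_t)_{t\in[-1,1]}$ be an $L^1(P)$-continuous path in $\mathcal H$ with $R(g_t;a)\le R(h;a)-2\varepsilon$ for all $t$. If*

$$\min\{\Gamma_0(g_1),\ -\Gamma_1(g_1),\ -\Gamma_0(g_{-1}),\ \Gamma_1(g_{-1})\}\ge\varepsilon,$$

*then $d^\star_{\rm TV}(h)\ge\varepsilon$.*

*Proof.* Suppose $d_{\rm TV}(a,b)<\varepsilon$. Each risk changes by less than $\varepsilon$, so every $g_t$ still has smaller risk than $h$. Since $|a_{1,z}-b_{1,z}|\le\|a-b\|$ pointwise, the four displayed quantities remain positive under $b$.

Hence both groups still have positives. The true positive rate of $g_1$ is above $\frac12$ on group $0$ and below $\frac12$ on group $1$, and the reverse holds for $g_{-1}$. By the intermediate value theorem, some $g_t$ is fair on $b$. Thus $h\notin\mathcal A_0(b)$. ∎

*Proof of Thm. 2(i).* Let $X_1$ be uniform on $[-1,1]$, and let $Y=\mathbb 1(X_1>0)$. Draw $(Z,X_2)$ independently of $X_1$, with $\Pr(Z=0)=2\varepsilon$. Let $X_2$ be uniform on $[10,11]$ if $Z=0$, and uniform on $[-1,1]$ if $Z=1$.

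The target $h=\mathbb 1(x_1>0.9)$ is fair and has risk $0.45$, while both constants have risk $0.5$. So $C(h,\mathcal D)=L(h)=0$, and $\kappa=\varepsilon$. Consider

$$g_t=\mathbb 1\big(x_1>0.5+0.1\,t(1-x_2)\big).$$

On group $1$ the threshold lies in $[0.3,0.7]$ and has mean $0.5+0.1t$. Therefore

$$R(g_t;a)\le0.3+2\varepsilon,\qquad\Gamma_1(g_t)=-0.2\,t\,(\tfrac12-\varepsilon).$$

On group $0$, the model $g_1$ accepts all positives and $g_{-1}$ accepts none, so $\Gamma_0(g_{\pm1})=\pm\varepsilon$. Lem. 7 and Thm. 1 give $d^\star_{\rm TV}(h)=\varepsilon$.

Finally, $\mathbb 1(x_1>0)$ has risk zero. Making $h$ an unconstrained risk minimizer therefore costs at least $0.45/2$. ∎

*Proof of Thm. 2(ii).* We use a vertex cover encoding of the kind in [8]. Given a nonempty graph $G_0$ and an integer $q\ge1$, it is NP-hard to decide whether $G_0$ has an independent set of more than $q$ vertices. Form $G$ by adding $q$ pairwise nonadjacent vertices, each joined to every vertex of $G_0$. Then $S=V(G_0)$ is a vertex cover of $G$, and a smaller cover exists exactly when the answer is yes.

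Let $G$ have $N$ vertices and $N'$ edges, so that $|S|\le\min\{N,N'\}$. In $\mathbb R^N$, give label $0$ to $e_i$ for each vertex $i$, and label $1$ to $(e_i+e_j)/2$ for each edge $ij$. A linear classifier that accepts a midpoint accepts one of its endpoints. So its misclassified vertices, together with one endpoint of each misclassified edge, form a cover. Its number of errors is therefore at least the minimum cover size.

Let $Q$ be the uniform distribution on these labeled points, with independent noise uniform on $[-\frac1{10N},\frac1{10N}]^N$ added to the features. Let $Q_+$ be its feature law given $Y=1$. Put $\varepsilon=1/(8(N+N'))$, and let $\mathcal D$ be the following mixture. Within a row, the columns are independent.

| Weight | $(X_1,\dots,X_N)$ and $Y$ | $X_{N+1}$ uniform on | $Z$ |
|---|---|---|---|
| $1/4$ | $Q$ | $[-0.01,0.01]$ | $1$ |
| $2\varepsilon$ | $Q_+$ and an independent fair coin | $[2,3]$ | $0$ |
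| $3/4-2\varepsilon$ | $Q_+$ and an independent fair coin | $[-3,-2]$ | $1$ |

Here $\kappa=\varepsilon$. The last two rows contribute $3/8$ to the risk of every model. In the first row, conditioning on the noise and on $X_{N+1}$ only shifts the threshold of a linear classifier. So the bound by the minimum cover size still applies.

Take $h=\mathbb 1(\sum_{i\in S}x_i>\frac14)$. It accepts all positives, so it is fair. Its risk is $\frac38+2\varepsilon|S|$, which is at most the risk of either constant. Hence $L(h)=0$.

If $S$ is a minimum cover, then $h$ minimizes the risk, and Lem. 1 gives $d^\star_{\rm TV}(h)=0$.

Otherwise, take a smaller cover $S'$ and put

$$g_t=\mathbb 1\Big(\sum_{i\in S'}x_i+t\,x_{N+1}>\tfrac14\Big).$$

For every $t\in[-1,1]$, its risk is $\frac38+2\varepsilon|S'|\le R(h;a)-2\varepsilon$. The sum over $S'$ always lies in $[-0.1,1.1]$. So $g_1$ accepts the second row and rejects the third, and $g_{-1}$ does the opposite. This gives $\Gamma_0(g_{\pm1})=\pm\varepsilon$ and

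$$\mp\Gamma_1(g_{\pm1})\ge\tfrac38-\varepsilon-\tfrac14\ge\varepsilon.$$

Lem. 7 and Thm. 1 give $d^\star_{\rm TV}(h)=\kappa$. ∎

## 7 Conclusion

We determined the cost of forcing an arbitrary target on three families of fair learners, for any finite numbers of labels and groups. For binary labels and equal opportunity, the choice among classes containing the constants changes this cost by at most the smallest group's mass of positives. For linear classifiers, that uncertainty cannot be reduced in polynomial time in the worst case unless P = NP.

Several questions remain. Our exact formulas concern perfect fairness and true risk. For $\delta>0$ we have only the upper bound of Prop. 1, and we have not treated finite samples. The outer infimum in (6) is finite-dimensional, but we do not know its complexity when the number of groups grows.

## Appendix A: The Exact Formula for Binary Labels and Two Groups

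Take $c=k=2$ and equal opportunity. For $\theta\in(0,1)$ and $u\in\mathbb R^2$, put

$$v(u)=(1-\theta)u_0-\theta u_1,\qquad |u|_*=\max\{|u_0|,|u_1|,|u_0+u_1|\}.$$

For $\lambda\in\mathbb R$ and $j\in\{0,1\}$, define the polygon

$$B_j=\big\{u\ge0:\ u_0+u_1\le1,\ (2j-1)\big(u_0+u_1+\lambda v(u)-\tfrac12\big)\ge0\big\}.$$

Write $a^+(x)=(a_{1,0}(x),a_{1,1}(x))$, and let

$$\mathcal T=\Big\{0,\ \pm1,\ \pm\tfrac1\theta,\ \pm\tfrac1{1-\theta},\ \pm\lambda,\ \pm(1-\theta\lambda),\ \pm\big(1+(1-\theta)\lambda\big)\Big\}.$$

**Proposition 2.** *In this setting,*

$$U(h)=\inf_{0<\theta<1,\ \lambda\in\mathbb R}\ \sum_{j=0}^1\ \max_{\mu\in\mathcal T}\int_{\{h=j\}}\min_{u\in B_j}\big\{|u-a^+(x)|_*+\mu\,v(u)\big\}\,dP(x).$$

*Proof.* In (6) we have $v_\theta=(v,-v)$, and $K_j$ depends only on $s_1-s_0$. So both $\lambda$ and $\mu$ reduce to scalars. Minimizing over the two entries with $Y=0$ turns the pointwise cost into $|u-a^+(x)|_*$. This proves the formula with $\mu$ ranging over $\mathbb R$.

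Fix $x$. Subdivide $B_j$ by the three lines through $a^+(x)$ on which $u_0$, $u_1$, or $u_0+u_1$ is constant. On each piece, the cost is affine with linear part $\pm u_0$, $\pm u_1$, or $\pm(u_0+u_1)$. The pointwise minimum is attained at one of finitely many vertices, so it is concave and piecewise linear in $\mu$.

At a breakpoint $\mu$, there are two minimizers with different values of $v$. The set of minimizers is convex and is a union of faces of the subdivision. It therefore contains an edge along which $v$ is not constant. Every edge is parallel to one of

$$(1,0),\qquad(0,1),\qquad(1,-1),\qquad\big(1-\theta\lambda,\ -1-(1-\theta)\lambda\big),$$

and $v$ takes the values $1-\theta$, $-\theta$, $1$, and $1$ on these vectors. The objective is constant along the minimizing edge. If that edge has direction $e$, then $\mu\,v(e)\in\{\pm e_0,\pm e_1,\pm(e_0+e_1)\}$, and hence $\mu\in\mathcal T$.

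The set $\mathcal T$ does not depend on $x$. Thus the integral is continuous in $\mu$ and affine on each component of $\mathbb R\setminus\mathcal T$. Its maximum exists by Lem. 4, so it is attained in $\mathcal T$. ∎
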